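# Depth Replaces Small Initialization in Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deeper matrix factorizations are observed to recover low-rank matrices more accurately. Existing recovery guarantees explain little of this, because they obtain accuracy by shrinking the initialization, which already works at depth two. We hold the initialization at a standard scale and determine the effect of depth. Consider sensing a $d\times d$ matrix of fixed rank from $pd^2$ Gaussian measurements, with $d$ large. Run gradient flow to convergence on $N$ full-dimensional factors, starting the last at zero and the others from Xavier initialization. We prove that the reconstruction error is $(1-p)^N$ up to factors polynomial in $N$, from above and from below. We also find the exact exponential rate for every initialization gain $\gamma$, and a phase transition at $p=1-\gamma^{-2}$. The exponential benefit disappears if the hidden factors are frozen or initialized orthogonally. The proofs rest on a formula that expresses the test error through the training trajectory alone.

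## 1 Introduction

An overparameterized network can fit its training data in many ways, and gradient descent tends to select a fit that generalizes. Low-rank matrix recovery is a standard model problem for this *implicit regularization*. One observes linear measurements of an unknown low-rank matrix $W^*$, writes the estimate as a product of two unconstrained matrices, and minimizes the training loss. Gunasekar et al. [1] observed that this recovers $W^*$ when the factors start close to zero. The observation has since been proved under restricted isometry conditions [2, 3, 4].

**Deep matrix factorization.** Arora, Cohen, Hu and Luo [5] studied the parameterization
$$W=W_NW_{N-1}\cdots W_1 \tag{1}$$
and found experimentally that depth improves recovery. They supported this with an equation for the singular values of $W$, valid for balanced initialization. They also noted that a shallow model might catch up with a deep one, but only with an initialization far smaller than those used in practice.

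The remark identifies the open question. The guarantees above require an initialization that shrinks with the dimension and the desired accuracy. Later analyses of deep factorizations mostly take the scale to zero as well [6, 7]. If the initialization stays at a customary scale, does depth by itself lead to recovery, and how much does each layer contribute?

We answer both questions for Gaussian matrix sensing. Let $p$ be the ratio of measurements to unknown entries. Under Xavier initialization of the hidden factors,
$$\text{reconstruction error}=(1-p)^N\cdot N^{\pm O(1)} .$$
Thus any positive sampling ratio yields arbitrarily accurate recovery once the factorization is deep enough. No rank constraint, early stopping or small initialization is involved.

### 1.1 Paper overview

Section 2 states this law for every initialization gain. It also shows that the law needs both the randomness of the hidden factors and their training.

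Section 3 explains the mechanism. The final error equals the norm of the time integral of the training residual, multiplied by a number $\kappa$ determined by the initial spectrum. For a product of Gaussian matrices, $\kappa$ is exponential in the depth. The main difficulty is to control the integrated residual up to polynomial factors, although the dynamics are nonlinear, unbalanced and run forever. We do this by deriving an evolution equation with memory for each component of the ground truth, and finding a Lyapunov inequality for it.

Section 4 discusses related work. Complete proofs are in the appendices.

## 2 Can depth replace small initialization?

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm.

Fix a sampling ratio $p\in(0,1)$, a gain $\gamma>0$ and numbers $s_1\ge\dots\ge s_r>0$. For each $d$, let $W^*\in\mathbb R^{d\times d}$ be any deterministic matrix with these nonzero singular values. Let $A_1,\dots,A_m$ have independent $\mathcal N(0,1/m)$ entries, where $m/d^2\to p$. Set
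$$\mathcal A(W)=(\langle A_i,W\rangle)_{i\le m},\qquad y=\mathcal A(W^*),\qquad \ell(W)=\tfrac12|\mathcal A(W)-y|^2 .$$
For $N\ge2$, the $d\times d$ factors $\theta=(W_1,\dots,W_N)$ follow gradient flow:
$$\dot\theta=-\nabla_\theta\,\ell(W_N\cdots W_1). \tag{2}$$

Under *Gaussian initialization*, the hidden factors $W_1,\dots,W_{N-1}$ start with independent $\mathcal N(0,\gamma^2/d)$ entries, independent of $\mathcal A$, and $W_N(0)=0$. Xavier scaling is $\gamma=1$ and He scaling is $\gamma^2=2$. Starting the last layer at zero is a common way to make the initial prediction vanish [8]. If that layer were Gaussian too, $|W(0)|$ would be of order $\sqrt d$, far larger than $|W^*|$.

We study
$$\mathrm{Err}=|W(\infty)-W^*| .$$

Throughout, $d\to\infty$ with $N$ fixed. "With high probability" (w.h.p.) means with probability tending to one, and $o(1)$ denotes convergence to zero in probability. A quantity is $O(1)$ if w.h.p. it is bounded by a constant independent of $d$. Such a constant may depend on $N$. In contrast, the positive constants $c$ and $C$ depend only on $p,\gamma,s_1,\dots,s_r$, and **never on $N$**.

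### 2.1 The error is exponential in the depth

**Theorem 1.** *Let $\lambda=(1-p)\max\{\gamma,\gamma^2\}$. Under Gaussian initialization, for every $N\ge2$, w.h.p. gradient flow converges to a point of zero loss, and*
$$\mathrm{Err}\le CN^5\lambda^N .$$
*The rate $\lambda$ is exact, in the following sense.*

1. *If $\gamma\le1$, then for every $N\ge2$, w.h.p. $\mathrm{Err}\ge cN^{-2}\lambda^N$.*
2. *If $\gamma>1$, then for every $\varepsilon>0$ and all sufficiently large $N$, w.h.p. $\mathrm{Err}\ge\min\{s_1/(2\gamma),\,e^{-\varepsilon N}\lambda^N\}$.*

*Proof sketch (complete proof in Appendix B.6).* Theorem 2 below reduces the problem to estimating the integrated residual. Theorem 3 bounds it from above. For the lower bounds, we show that the loss cannot fall too quickly unless recovery fails. ∎

At Xavier scale, reaching a small error $\delta$ therefore takes depth asymptotic to $\log(1/\delta)/\log(1/(1-p))$.

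For $\gamma>1$ there is a sharp threshold. If $p>1-\gamma^{-2}$, the error tends to zero with depth, even though the initial product of the hidden factors grows exponentially. If $p<1-\gamma^{-2}$, the error stays above a positive constant. For He scaling the threshold is $p=1/2$.

The same law governs the tendency towards low rank.

**Proposition 1.** *Under Gaussian initialization, the singular values of the solution satisfy*
$$\sum_{i>r}\sigma_i^2(W(\infty))=\frac{Np}{1-p+Np}\,\mathrm{Err}^2+o(1).$$

### 2.2 Randomness and training are both needed

A product of Gaussian matrices has a rapidly decaying spectrum, so one might attribute Theorem 1 to the initial kernel. One might instead attribute it to the dynamics of a deep product, regardless of the starting point. Neither explanation suffices.

**Proposition 2.**

1. *Under Gaussian initialization, if only $W_N$ is trained, then $\mathrm{Err}^2=(1+(N-2)p)\,|W^*|^2+o(1)$.*
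2. *If all factors are trained, $W_N(0)=0$, and the hidden factors start as orthogonal matrices independent of $\mathcal A$, then w.h.p. $\mathrm{Err}\ge cN^{-2}$.*

Both propositions are proved in Appendix B.7. The model in item 1 is the linearization of (1) at initialization. Its error *grows* with depth, in agreement with the deep random feature calculation of [9].

## 3 Dynamical analysis

Write $n=N-1$ and
$$L_j=W_N\cdots W_{j+1},\qquad R_j=W_{j-1}\cdots W_1,\qquad R=R_N,\qquad K=R(0)^\top R(0),$$
where empty products are the identity. Call an initialization *admissible* if:

- it is independent of $\mathcal A$ and has $W_N(0)=0$;
- its factors have spectral norm $O(1)$;
- the empirical spectral law of $K$ converges in probability to a law $\nu$ with no atom at zero.

Define $\kappa>0$ and $\chi>0$ by
$$\int\frac{k}{k+\kappa}\,d\nu(k)=p,\qquad \int\frac{\kappa k}{(k+\kappa)^2}\,d\nu(k)=\frac p\chi . \tag{3}$$
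Orthogonal initialization is admissible, with $\kappa=(1-p)/p$. So is Gaussian initialization, and Appendix A shows that it has
$$\kappa=\frac{\gamma^{2n}(1-p)^N}{p},\qquad \chi=1+\frac{Np}{1-p}. \tag{4}$$

Let $z=\mathcal A(W)-y$ be the residual and $G=\mathcal A^*z=\nabla\ell(W)$. Then $\dot W_j=-L_j^\top GR_j^\top$, and
$$\dot W=-\sum_{j=1}^NL_jL_j^\top G\,R_j^\top R_j=-GK+F, \tag{5}$$
where the last equality defines $F$. The term $-GK$ is kernel regression. The term $F$ accounts for learning in the hidden factors. It is not small, but its nuclear norm is bounded independently of $d$.

**Lemma 1.** *For an admissible initialization there is $\mu>0$, independent of $d$, such that w.h.p., for all $t\ge0$,*
$$|z(t)|\le|y|e^{-\mu^2t},\qquad \int_t^\infty|\dot\theta|\le\frac{|z(t)|}{\mu},\qquad \|F(t)\|_*\le O(1)\,|z(t)| .$$

*Proof sketch (complete proof in Appendix B.1).* A bounded change in the factors is close to a change of bounded rank. There are too few such changes to destroy the conditioning of the last layer's regression problem. ∎

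Lemma 1 gives convergence to zero loss. The next theorem identifies the error of the limit without reference to validation data.

**Theorem 2.** *For an admissible initialization,*
$$\mathrm{Err}=\kappa\,\Big|\int_0^\infty z(t)\,dt\Big|+o(1).$$

*Proof sketch (complete proof in Appendix B.2).* Integrating (5) expresses both sides through the matrix $D=\int_0^\infty F\,dt-W^*$. This matrix depends on the measurements in a complicated way. We handle that by proving the required random matrix identities uniformly over the nuclear norm ball. ∎

It remains to estimate the integrated residual. Lemma 1 is too weak for this, since at Xavier scale $\mu$ is exponentially small in $N$. Define the operator $H$ on $\mathbb R^m$ and the function $\rho$ by
$$Hz=\mathcal A\big((\mathcal A^*z)K\big),\qquad \rho(t)=\tfrac1m\operatorname{tr}e^{-tH}.$$
In spectral norm, the effect of reusing a finite sample is captured entirely by $\rho$.

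**Lemma 2.** *For an admissible initialization and any fixed $T$, uniformly on $[0,T]$,*
$$\Big\|G(t)+\rho(t)W^*-\int_0^t\rho(t-u)\dot W(u)\,du\Big\|=o(1).$$

*Proof sketch (complete proof in Appendix B.3).* Solve $\dot z=-Hz+\mathcal A(F)$ by variation of constants, and use a time-dependent form of the same uniform identities. ∎

### 3.1 Implicit regularization towards the ground truth

Now assume Gaussian initialization. By rotational invariance we may take $W^*=\operatorname{diag}(s_1,\dots,s_r,0,\dots,0)$. Let $P_\perp$ project onto the last $d-r$ coordinates. Fix $a\le r$, and define the row vectors $w=e_a^\top W$ and $w^*=s_ae_a^\top$. Set
$$g(t)=-\rho(t)w^*+\int_0^t\rho(t-u)\dot w(u)\,du,\qquad \Theta(t)=\sum_{j=1}^N|e_a^\top L_j|^2R_j^\top R_j . \tag{6}$$

**Lemma 3.** *For any fixed $T$, uniformly on $[0,T]$,*
$$\|P_\perp G\|+\|P_\perp W\|=o(1),\qquad |e_a^\top G-g|=o(1),\qquad |\dot w+g\Theta|=o(1).$$

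*Proof sketch (complete proof in Appendix B.4).* The first two claims follow from Lemma 2. For the third, the terms coupling different rows concentrate and have symmetric laws, so they vanish. ∎

Each row thus follows a preconditioned descent, in which the error $w-w^*$ is replaced by its filtered version $g$. We know little about $\Theta(t)$, and $|w-w^*|$ need not be monotone for such an equation. The following inequality nevertheless shows that progress, once made, is retained.

**Theorem 3.** *Let $I(t)=\int_0^t g\Theta g^\top/|g|\,du$, with integrand zero where $g=0$. For any fixed $T$, uniformly on $[0,T]$,*
$$|w(t)-w^*|+I(t)\le s_a+o(1).$$

*Proof sketch (complete proof in Appendix B.5).* Inverting the filter gives $w-w^*=g+\omega*g$ for a nonnegative kernel $\omega$, where $*$ denotes convolution on $[0,t]$. The quantity $|g|+\omega*|g|$ then decreases at rate at least $\dot I$, up to $o(1)$. ∎

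Theorem 3 produces a self-reinforcing effect. Up to $o(1)$ it gives $|w|\ge I$. The first layer alone contributes $|w|^2/\|W_1\|^2$ times the identity to $\Theta$. Hence $\dot I\gtrsim I^2|g|/\|W_1\|^2$, and
$$\int_{t_0}^T|g|\;\lesssim\;\frac{\sup_t\|W_1\|^2}{I(t_0)} .$$
At Xavier scale, a short initial phase makes $I(t_0)$ at least $cN^{-2}$, and a conservation law gives $\|W_1\|\le CN$. The integrated residual is therefore polynomial in $N$, while $\kappa$ is exponentially small.

## 4 Related work

Recovery from small initialization was proved at depth two in [2, 3, 4]. Li, Luo and Lyu [7] related vanishing initialization to a greedy low-rank algorithm. They and Gissin et al. [6] identified weaker dependence on the initialization scale as a benefit of depth. Razin and Cohen [10] gave examples that no norm explains. For diagonal networks, Woodworth et al. [11] found the implicit regularizer at every scale and depth. To our knowledge, Theorem 1 is the first result to determine how recovery depends on depth for a fully trained matrix factorization at a non-vanishing random initialization.

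Huh et al. [12] emphasized that deep random networks have low effective rank, and Haas et al. [13] studied the resulting spectral separation. Alexander et al. [14] proved that depth improves generalization when factors are drawn at random until they fit the data. That result concerns sampling and does not address gradient flow. Orthogonal initialization is known to speed up the optimization of deep linear networks [15, 16]. Proposition 2 shows that it can be exponentially worse for generalization.

The closest dynamical work is by Bordelon and Pehlevan [17], who derive mean-field equations for deep linear networks with random data and initialization. They use methods from physics, and treat finitely many outputs over a fixed time horizon. Chizat et al. [18] study an infinite-width limit. Tu, Aranguri and Jacot [19] show that kernel behavior and feature learning coexist in wide depth-two factorizations, a picture that (5) shares. Memory equations like that of Lemma 2 are typical of dynamical mean-field theory [20].

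The number $\kappa$ is the implicit ridge of high-dimensional regression [21], and its product form for deep random features is known [9, 22]. For a fixed kernel, Theorem 2 is a form of generalized cross-validation [23, 21]. Our contribution there is that the identity survives feature learning. Lemma 5 below adapts the boundedness argument of [24].

## 5 Conclusion

At standard initialization scales, depth is enough to make matrix factorization generalize, and its effect has an exact exponential rate. Random depth makes the implicit ridge small, and training the hidden factors turns this into a small error.

The results concern fixed rank, Gaussian measurements and a last factor initialized at zero. The number of measurements is proportional to $d^2$, and $d$ tends to infinity before $N$. We have not determined the polynomial factors. Matrix completion remains open, as does depth growing with dimension, where the law suggests that about $d^2/N$ measurements should suffice for constant accuracy.

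## A Useful lemmas

We use four standard facts.

**(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ [25].

In particular, $\|\mathcal A\|\le2+p^{-1/2}$ with probability $1-e^{-cd^2}$, and under Gaussian initialization $\|W_j(0)\|\le3\gamma$ w.h.p. Also $|y|=|W^*|+o(1)$.

**(F2)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$ [25]. A bounded Lipschitz function on a subset extends to the whole space with the same two bounds.

**(F3)** Let $\Phi$ be a product of $J$ independent $d\times d$ matrices with $\mathcal N(0,\gamma^2/d)$ entries. The empirical spectral law of $\Phi^\top\Phi$ converges weakly in probability to a scaled Fuss–Catalan law $\nu_J$ [26, 27]. For $\tau>0$, its transform $\eta(\tau)=\int(1+\tau k)^{-1}d\nu_J(k)$ satisfies
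$$1-\eta=\gamma^{2J}\tau\,\eta^{J+1}. \tag{7}$$

**(F4)** Fix a radius and an accuracy. A Frobenius ball of $d\times d$ matrices has a net in spectral norm of size $e^{O(d)}$, consisting of matrices of rank $O(1)$. The same holds for a nuclear norm ball, with a net in Frobenius norm. To see this, discard the small singular values and discretize the $O(1)$ remaining singular triples.

Take $J=n$ in (7). Since $\eta\to0$ as $\tau\to\infty$, there is no atom at zero, and Gaussian initialization is admissible. The equations (3) say that $\eta=1-p$ and $-\tau\eta'=p/\chi$ at $\tau=1/\kappa$. Equation (7) and its derivative now give (4).

**Lemma 4.** *Under Gaussian initialization, w.h.p. every product of $j$ consecutive hidden factors at time zero has spectral norm at most $\beta\gamma^j$, where $\beta=3\sqrt N$.*

*Proof.* We may take $\gamma=1$. Let $\Phi$ be such a product, $x$ an independent standard Gaussian vector, and $k=\lceil d/N\rceil$. Then $|\Phi x|^2/d$ is a product of at most $N$ independent normalized chi-square variables with $d$ degrees of freedom. Each has $k$-th moment $\prod_{i<k}(1+2i/d)\le e^{k^2/d}$.

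Projecting $x$ on the top right singular vector of $\Phi$ gives
$$\mathbb E|\Phi x|^{2k}\ge(2k-1)!!\,\mathbb E\|\Phi\|^{2k}\ge(k/e)^k\,\mathbb E\|\Phi\|^{2k}.$$
Thus $(\mathbb E\|\Phi\|^{2k})^{1/k}\le(ed/k)e^{Nk/d}\to e^2N<9N$. Markov's inequality and a union bound finish the proof. ∎

**Lemma 5.** *If all $\|W_j(0)\|\le3\gamma$, then $\max_j\|W_j(t)\|^2\le27\gamma^2N^2+1+2\|W(t)\|^2$ for all $t$.*

*Proof.* Differentiation shows that $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ is conserved. Its norm is at most $\epsilon_0=9\gamma^2$. Let $b=\max_j\|W_j\|$, so that $\|W_N\|^2\ge b^2-N\epsilon_0$.

Let $\delta_j$ be the spectral distance between $(W_j\cdots W_1)(W_j\cdots W_1)^\top$ and $(W_jW_j^\top)^j$. Then $\delta_1=0$. Replacing $(W_jW_j^\top)^j$ by $(W_{j+1}^\top W_{j+1})^j$ gives
$$\delta_{j+1}\le b^2(\delta_j+j\epsilon_0b^{2j-2}).$$
Hence $\delta_N\le\frac12N^2\epsilon_0b^{2N-2}$. If $b^2\ge3N^2\epsilon_0$, then
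$$\|W\|^2\ge(b^2-N\epsilon_0)^N-\delta_N\ge b^{2N}/2,$$
and so $b^2\le\max\{1,2\|W\|^2\}$. ∎

**Lemma 6.** *Assume the conclusion of Lemma 4, together with $W_N(0)=0$, $\|\mathcal A\|\le2+p^{-1/2}$ and $|y|\ge|W^*|/2$. Let*
$$t_0=c_0N^{-2}\min\{\gamma^{-n},\gamma^{-2n}\},$$
*where $c_0>0$ is sufficiently small, independently of $N$. Then on $[0,t_0]$,*
$$\|R-R(0)\|\le\gamma^n/7,\qquad |W|\le Cc_0/N,\qquad |z|\ge|y|/2,$$
*with $C$ independent of $c_0$.*

*Proof.* Consider the initial interval on which $\sum_{j<N}\|W_j-W_j(0)\|\le\gamma/(8\beta^2)$. Expand a product of $j$ consecutive hidden factors in these perturbations. It differs from its initial value by at most
$$\gamma^j\sum_{l\ge1}\beta^{l+1}(8\beta^2)^{-l}\le\gamma^j/7,$$
so its norm is at most $2\beta\gamma^j$.

The loss decreases, so $|G|\le C$. Integrating the flow gives
$$|W_N|\le C\beta\gamma^nt,\qquad |W|\le C\beta^2\gamma^{2n}t,\qquad \sum_{j<N}|W_j-W_j(0)|\le CN\beta^3\gamma^{2n}t^2 .$$
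For $t\le t_0$ the last bound is at most $Cc_0^2N^{-3/2}<\gamma/(8\beta^2)$. The interval therefore contains $[0,t_0]$. The claims follow, using $|z|\ge|y|-\|\mathcal A\||W|$. ∎

The last lemma is needed only for the lower bound when $\gamma>1$.

**Lemma 7.** *Let $\gamma>1$ and $\varepsilon>0$. For all sufficiently large $N$, a Gaussian initialization w.h.p. has the following property. If $\|W_j-W_j(0)\|\le e^{-\varepsilon N}$ for all $j<N$, and a row vector $x$ satisfies $|xW_n\cdots W_1-e_1^\top|\le1/(2\gamma)$, then $|x|\ge1/2$.*

*Proof.* Fix an integer $k$ with $\varepsilon k>\log(3\gamma+1)+3$, and let $J=\lfloor n/k\rfloor$. Write $R(0)=\Phi_k\cdots\Phi_1$, where each block is a product of $J$ or $J+1$ consecutive factors. The perturbed blocks satisfy
$$\|\tilde\Phi_i-\Phi_i\|\le(J+1)(3\gamma+1)^Je^{-\varepsilon N}\le e^{-J}.$$

*Counting singular values.* Fix $u>0$. Taking $J$-th roots in (7) shows that, for either block length, $\eta(e^{2uJ})\to e^{-2u}/\gamma^2$ as $J\to\infty$. For $0<h<u$, the indicator of $\{\sigma\le e^{-uJ}\}$ lies between the two functions $(1+e^{2(u\pm h)J}\sigma^2)^{-1}$, up to an error $e^{-2hJ}$. So for large $J$, w.h.p. the fraction of singular values of a block that are at most $e^{-uJ}$ is as close as we wish to $e^{-2u}/\gamma^2$.

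*Transversality.* Set $\delta=1/(8k)$ and $u_i=3\delta(k+1-i)$, so that $u_i+\delta\le1/2$. Define:

- $U_i$, the span of the right singular vectors of $\Phi_i$ with singular value at most $e^{-(u_i+\delta)J}$;
- $S_i$, the span of the left singular vectors of $\Phi_i$ with singular value at most $e^{-(u_i-\delta)J}$.

Since $u_{i+1}+\delta<u_i-\delta$, w.h.p. $\dim U_{i+1}-\dim S_i\ge\zeta d$, with $\zeta>0$ independent of $J$. These two subspaces are independent and uniformly oriented. Represent $S_i$ as the range of a Gaussian matrix, and apply (F1) to that matrix and to its projection on $U_{i+1}$. It follows that w.h.p. every unit vector of $S_i$ has projection of length at least $\zeta/5$ on $U_{i+1}$. Also, w.h.p. $e_1$ has projection of length at least $0.6/\gamma$ on $U_1$, because $e^{-1/2}>0.6$.

*Propagation.* Put $x_k=x$ and $x_{i-1}=x_i\tilde\Phi_i$. We claim that $|x_i|>e^{u_iJ}|x_{i-1}|$ for every $i$. Suppose $i$ is the first index at which this fails. The projection of $x_{i-1}$ on $U_i$ then has length at most
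$$(e^{-(u_i+\delta)J}+e^{-J})|x_i|\le2e^{-\delta J}|x_{i-1}| .$$

For $i=1$ this is impossible when $J$ is large, since that projection has length at least $0.1/\gamma$ and $|x_0|\le3/2$.

For $i>1$, the claim at $i-1$ gives $x_{i-1}\neq0$ and $|x_{i-1}\Phi_{i-1}|\le2e^{-u_{i-1}J}|x_{i-1}|$. So $x_{i-1}$ is within $2e^{-\delta J}|x_{i-1}|$ of $S_{i-1}$. For large $J$ this contradicts transversality.

The claim follows, and hence $|x|\ge|x_0|\ge1/2$. ∎

## B Deferred proofs

The flow exists for all time, because $|\theta(t)-\theta(0)|^2\le t\,\ell(W(0))$.

In B.1–B.3 we condition on the initialization. By passing to subsequences along which its assumptions hold almost surely, we may treat it as deterministic.

### B.1 Proof of Lemma 1

Let $q=(1+p)/2$. Choose $k_0>0$ with $\nu([0,k_0])<1-q$, and set
$$\mu=\tfrac14\sqrt{k_0}\,\big(\sqrt{q/p}-1\big). \tag{8}$$

Fix a matrix $E$ of rank $O(1)$. For large $d$, the matrix $R(0)+E$ has at least $qd$ singular values above $\sqrt{k_0}$. Let $P$ project onto the corresponding right singular vectors. The map $z\mapsto(\mathcal A^*z)P$ is a Gaussian matrix with at least $qd^2$ rows, $m$ columns and entry variance $1/m$. By (F1), with probability $1-e^{-cd^2}$,
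$$|(\mathcal A^*z)(R(0)+E)^\top|\ge2\mu|z|\qquad\text{for all }z\in\mathbb R^m. \tag{9}$$

On the ball $|\theta-\theta(0)|\le3|W^*|/\mu$ we have $|R-R(0)|=O(1)$. Take a union bound in (9) over a net from (F4) of spectral accuracy $\mu/(2+p^{-1/2})$. Then w.h.p., throughout the ball,
$$|\dot\theta|\ge|GR^\top|\ge\mu|z| .$$
Consequently $\frac d{dt}|z|=-|\dot\theta|^2/|z|\le-\mu|\dot\theta|\le-\mu^2|z|$. Since $|y|\le2|W^*|$ w.h.p., the flow never leaves the ball, and the first two claims follow.

For the third claim, write
$$F=-G(R^\top R-K)-\sum_{j<N}L_jL_j^\top GR_j^\top R_j .$$
On the ball, all spectral norms are $O(1)$. So are $|R^\top R-K|$ and $|L_j|$ for $j<N$, the latter because $W_N(0)=0$. Now apply $\|XY\|_*\le|X||Y|$. ∎

### B.2 Proof of Theorem 2

Let $\mathcal K$ be the operator $D\mapsto DK$, so that $H=\mathcal A\mathcal K\mathcal A^*$. Define
$$\Pi=\mathrm{Id}-\mathcal K\mathcal A^*H^{-1}\mathcal A,\qquad Q(t)=\mathcal A^*e^{-tH}\mathcal A .$$
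Call a random operator $\Xi$ on $\mathbb R^{d\times d}$ *negligible* if
$$\sup_{\|D\|_*\le1}\|\Xi D\|=\sup_{\|D\|_*,\|D'\|_*\le1}\langle D',\Xi D\rangle=o(1).$$

**Lemma 8.** *The following operators are negligible, the last uniformly for $t$ in a bounded interval:*
$$\Xi_1=\mathcal A^*H^{-1}\mathcal A-(\mathcal K+\kappa)^{-1},\qquad \Xi_2=\mathcal A^*H^{-2}\mathcal A-\chi(\mathcal K+\kappa)^{-2},$$
$$\Xi_3=\Pi^*\Pi-\chi\kappa^2(\mathcal K+\kappa)^{-2},\qquad \Xi_4(t)=Q(t)+\mathcal K(\rho*Q)(t)-\rho(t)\,\mathrm{Id}.$$

*Proof.* Work in an orthonormal eigenbasis of $\mathcal K$, with eigenvalues $k_i$, $i\le d^2$. Their empirical law tends to $\nu$. The columns $a_i$ of $\mathcal A$ are independent $\mathcal N(0,\mathrm{Id}/m)$ vectors, and $H=\sum_ik_ia_ia_i^\top$.

Let $\mathcal G$ be the event that $\|\mathcal A\|\le2+p^{-1/2}$ and $H\succeq\mu^2$. By (9) with $E=0$, it has probability $1-e^{-cd^2}$. Deleting one row in the proof of (9) gives the same lower bound, with the same probability, for $H_i=H-k_ia_ia_i^\top$.

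*Reduction to diagonal entries.* Let $\Xi$ be one of the four operators. On $\mathcal G$ it is bounded and Lipschitz in $\mathcal A$, in operator norm, with constants independent of $d$. Flipping the sign of a column preserves $\mathcal G$ and the law of $\mathcal A$, and conjugates $\Xi$ by that flip. Hence $\mathbb E[\Xi1_{\mathcal G}]$ is diagonal.

Suppose that
$$\max_i\mathbb E\big[|\Xi_{ii}|1_{\mathcal G}\big]\to0. \tag{10}$$
Fix $\epsilon>0$ and $D,D'$ of bounded Frobenius norm. By (F2), $|\langle D',\Xi D\rangle|\le\epsilon$ outside an event of probability $e^{-\Omega(d^2)}$. A union bound over the nets of (F4) shows that $\Xi$ is negligible. Uniformity in $t$ follows because $\Xi_4$ is Lipschitz in $t$. It remains to prove (10).

We will use the following observation. If $Y$ is independent of $a_i$ and has bounded norm, then $a_i^\top Ya_i$ has conditional mean $\frac1m\operatorname{tr}Y$ and variance $O(1/m)$. In each use below, restoring the $i$-th column changes $Y$ by $O(1)$ in nuclear norm, so the normalized trace changes by $O(1/m)$. All errors are therefore $o(1)$ with bounds uniform in $i$. The errors in the diagonal entries are also bounded on $\mathcal G$. They thus tend to zero in $L^1$ on that event, and may be averaged over $i$.

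*The operator $\Xi_1$.* Let $\tau_l=\frac1m\operatorname{tr}H^{-l}$. The Sherman–Morrison formula gives
$$H^{-1}a_i=\frac{H_i^{-1}a_i}{1+k_ia_i^\top H_i^{-1}a_i},\qquad\text{so}\qquad a_i^\top H^{-l}a_i=\frac{\tau_l}{(1+k_i\tau_1)^l}+o(1),\quad l=1,2. \tag{11}$$
Since $\sum_ik_ia_i^\top H^{-1}a_i=m$, we get $\int\frac{k\tau_1}{1+k\tau_1}d\nu=p+o(1)$. Thus $\tau_1=1/\kappa+o(1)$, which proves (10) for $\Xi_1$.

*The operator $\Xi_2$.* We have $\tau_1=\frac1m\sum_ik_ia_i^\top H^{-2}a_i$. Together with (11) and (3), this gives $\kappa^2\tau_2=\chi+o(1)$, as required.

*The operator $\Xi_3$.* Let $V_i=\sum_{l\ne i}k_l^2a_la_l^\top$. By (11),
$$(\Pi^*\Pi)_{ii}=\frac{1+a_i^\top H_i^{-1}V_iH_i^{-1}a_i}{(1+k_ia_i^\top H_i^{-1}a_i)^2}.$$
Up to $o(1)$, the denominator is $(k_i+\kappa)^2/\kappa^2$. The numerator, again up to $o(1)$, is
$$1+\frac1m\sum_lk_l^2\,a_l^\top H^{-2}a_l=1+\frac\chi p\int\frac{k^2\,d\nu}{(k+\kappa)^2}+o(1)=\chi+o(1),$$
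because the integral equals $p-p/\chi$.

*The operator $\Xi_4$.* Put $\rho_i(t)=a_i^\top e^{-tH_i}a_i$. Duhamel's formula gives $Q_{ii}=\rho_i-k_i\,\rho_i*Q_{ii}$. Since $\rho_i=\rho+o(1)$ uniformly on bounded intervals, (10) follows. ∎

Now let $Z=\int_0^\infty z\,dt$ and $D=\int_0^\infty F\,dt-W^*$. By Lemma 1, $\|D\|_*=O(1)$. Integrating (5) gives
$$W(\infty)-W^*=D-(\mathcal A^*Z)K . \tag{12}$$
The operator $\mathcal A$ annihilates the left side. Hence $Z=H^{-1}\mathcal A(D)$ and $W(\infty)-W^*=\Pi D$.

Set $B=D(K+\kappa)^{-1}$, which also has nuclear norm $O(1)$. Lemma 8 yields
$$\|\mathcal A^*Z-B\|=o(1),\qquad |Z|^2=\chi|B|^2+o(1),\qquad \mathrm{Err}^2=\chi\kappa^2|B|^2+o(1). \tag{13}$$
The last two relations prove the theorem. ∎

### B.3 Proof of Lemma 2

By (5), $\dot z=-Hz+\mathcal A(F)$, with $z(0)=-\mathcal A(W^*)$. Therefore $G=-QW^*+Q*F$, and
$$G+\rho*(GK)=-\rho W^*+\rho*F-\Xi_4W^*+\Xi_4*F .$$
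By Lemmas 1 and 8, the last two terms are $o(1)$ in spectral norm, uniformly on $[0,T]$. Substituting $F-GK=\dot W$ finishes the proof. ∎

### B.4 Proof of Lemma 3

The function $\rho$ is positive and decreasing, with $\rho(0)=1$. Since $W(0)=0$, integration by parts gives
$$\rho*\dot W=W+\rho'*W,\qquad \int_0^\infty|\rho'|\le1. \tag{14}$$
Lemma 2, $P_\perp W^*=0$ and $\dot W_N=-GR^\top$ now imply
$$\|P_\perp G(t)\|\le2\sup_{u\le t}\|P_\perp W(u)\|+o(1),\qquad \|P_\perp W(t)\|\le O(1)\int_0^t\|P_\perp G\| .$$
Grönwall's inequality proves the first claim. The second claim is row $a$ of Lemma 2.

By (5) and these two claims, the third follows once we show that
$$(L_jL_j^\top)_{ab}=o(1)\quad\text{uniformly on }[0,T],\qquad\text{for } b\le r,\ b\ne a,\ j<N. \tag{15}$$

Restrict to inputs with $\|\mathcal A\|\le2+p^{-1/2}$ and all $\|W_j(0)\|\le3\gamma$. On $[0,T]$, the bound $|\theta(t)-\theta(0)|^2\le T\ell(W(0))$ shows that $\|W_j\|$, $|W_N|$, $|W|$ and $|G|$ are bounded independently of $d$. For two such inputs, telescoping the products gives
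$$|\dot\theta-\dot\theta'|\le O(1)\big(|\theta-\theta'|+\|\mathcal A-\mathcal A'\|\big).$$
By Grönwall's inequality, the entry in (15) at a fixed time is a bounded Lipschitz function of the Gaussian inputs, with constants independent of $d$. Those inputs have variance $O(1/d)$. By (F2), the entry is within $o(1)$ of a deterministic number.

Let $S$ be the reflection of coordinate $a$, so that $SW^*S=W^*$. The substitution
$$A_i\mapsto SA_iS,\qquad W_1\mapsto W_1S,\qquad W_N\mapsto SW_N$$
preserves the law of the inputs and maps trajectories to trajectories. It reverses the sign of the entry. The deterministic number must therefore tend to zero. The entry is also Lipschitz in $t$, so (15) holds uniformly. ∎

### B.5 Proof of Theorem 3

Work on the event $H\succ0$. Let $v$ be the normalized sum of an orthonormal eigenbasis of $H$, so that $\rho(t)=v^\top e^{-tH}v$. Then $g=v^\top Y$, where the $m\times d$ matrix $Y$ solves
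$$\dot Y=-HY+v\dot w,\qquad Y(0)=-vw^* .$$
Relative to $\mathbb Rv\oplus v^\perp$, write
$$H=\begin{pmatrix}h&f^\top\\ f&H'\end{pmatrix},\qquad Y=\begin{pmatrix}g\\ Y'\end{pmatrix}.$$
Then $\dot Y'=-H'Y'-fg$ and $Y'(0)=0$. Eliminating $Y'$ gives
$$\dot g=\dot w-hg+b*g,\qquad g(0)=-w^*,\qquad b(t)=f^\top e^{-tH'}f\ge0 . \tag{16}$$

The Schur complement of $H'$ in $H$ is positive, so $\int_0^\infty b=f^\top H'^{-1}f\le h$. Hence $\omega(t)=h-\int_0^tb$ is nonnegative. Integrating (16) gives
$$w-w^*=g+\omega*g . \tag{17}$$

By Lemma 3, $\dot w=-g\Theta+\xi$ with $\sup_{[0,T]}|\xi|=o(1)$. So (16) implies, for almost every $t$,
$$\frac d{dt}|g|\le-\dot I+|\xi|-h|g|+b*|g| .$$
This also holds almost everywhere on the zero set of $g$, where the left side vanishes and the right side is nonnegative. Integration yields
$$|g|+\omega*|g|+I\le s_a+\int_0^T|\xi| .$$
By (17) and $\omega\ge0$, the first two terms sum to at least $|w-w^*|$. ∎

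### B.6 Proof of Theorem 1

Convergence follows from Lemma 1. All statements below hold w.h.p. Take $t_0$ from Lemma 6, fix any $T>t_0$, and fix $a\le r$.

**Initial progress.** On $[0,t_0]$ we have
$$1-\rho(t)\le t\|H\|\le C\beta^2\gamma^{2n}t\le Cc_0/N .$$
Together with (6), (14) and Lemma 6, this gives $|g+w^*|\le Cc_0/N$.

The law of large numbers, applied to each factor, gives $|R(0)e_a|=(1+o(1))\gamma^n$. For small $c_0$ we therefore have $|g|\le2s_a$ and
$$|gR^\top|\ge s_a|Re_a|-\frac{Cc_0}N\,2\beta\gamma^n\ge\frac{s_a\gamma^n}2$$
on $[0,t_0]$. The term $j=N$ in (6) shows that $\Theta\succeq R^\top R$. Hence
$$I(t_0)\ge\tfrac18s_a\gamma^{2n}t_0\ge cN^{-2}\min\{1,\gamma^n\}. \tag{18}$$

**Upper bound.** Theorem 3 gives $|w|\le2s_a+o(1)$ for each $a\le r$. With Lemma 3, this gives $\|W\|\le3|W^*|$ on $[0,T]$. Lemma 5 then gives $\|W_1\|^2\le CN^2$.

For $t\in[t_0,T]$, Theorem 3 and (18) give $|w|\ge I-o(1)\ge I/2$. Since $w=e_a^\top L_1W_1$, the term $j=1$ in (6) shows that
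$$\dot I\ge\frac{|w|^2}{\|W_1\|^2}\,|g|\ge\frac{I^2|g|}{CN^2}.$$
Divide by $I^2$ and integrate:
$$\int_0^T|g|\le2s_at_0+\frac{CN^2}{I(t_0)}\le CN^4\max\{1,\gamma^{-n}\}. \tag{19}$$

The right side does not depend on $T$. By Lemma 1, $\int_T^\infty|G|$ can be made arbitrarily small by a choice of $T$ independent of $d$. Since $\mathcal A^*Z=\int_0^\infty G$, Lemma 3 has two consequences. The first $r$ rows of $\mathcal A^*Z$ obey the bound in (19), and $\|P_\perp\mathcal A^*Z\|=o(1)$.

By (13), the same holds for $B$. Moreover,
$$|P_\perp B|^2\le\|P_\perp B\|\,\|B\|_*=o(1). \tag{20}$$
Thus $|B|\le CN^4\max\{1,\gamma^{-n}\}$. Finally, (13) and (4) give
$$\mathrm{Err}\le C\kappa\sqrt\chi\,N^4\max\{1,\gamma^{-n}\}\le CN^5\lambda^N .$$

**Lower bound for $\gamma\le1$.** We have $\frac d{dt}\frac12|W_N|^2=-\langle G,W\rangle=-|z|^2-\langle z,y\rangle$. Integration gives
$$|Z||y|\ge-\langle Z,y\rangle=\tfrac12|W_N(\infty)|^2+\int_0^\infty|z|^2dt . \tag{21}$$
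Lemma 6 now implies $|Z|\ge t_0|y|/4\ge cN^{-2}\gamma^{-n}$. Theorem 2 and (4) give $\mathrm{Err}\ge cN^{-2}\lambda^N$.

**Lower bound for $\gamma>1$.** Let $\varepsilon\in(0,1)$ and put $\alpha=e^{-\varepsilon N}$. If $|Z|\ge\alpha$, Theorem 2 gives $\mathrm{Err}\ge\kappa\alpha/2$.

Suppose instead that $|Z|<\alpha$. By (21),
$$|W_N(\infty)|^2+\int_0^\infty|z|^2dt\le C\alpha .$$
Since $|\dot\theta|^2=-\frac d{dt}\frac12|z|^2$, integration by parts gives $\int_0^\infty(t+\alpha)|\dot\theta|^2dt\le C\alpha$. The Cauchy–Schwarz inequality on $[0,T]$ and Lemma 1 on $[T,\infty)$ yield, for every $T$,
$$\int_0^\infty|\dot\theta|\le C\sqrt{\alpha\log(1+T/\alpha)}+C\mu^{-1}e^{-\mu^2T}. \tag{22}$$

By (7), $\nu([0,k_0])\le2\eta(1/k_0)\le2k_0^{1/N}$. We may therefore take $k_0=((1-q)/3)^N$ in (8), so that $\log(1/\mu)$ is of order $N$. With $T=\mu^{-3}$, the right side of (22) is at most $e^{-\varepsilon N/3}$ for large $N$.

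If also $\mathrm{Err}\le s_1/(2\gamma)$, apply Lemma 7 with $\varepsilon/3$ to the limiting factors and to $x=e_1^\top W_N(\infty)/s_1$. It gives $|W_N(\infty)|\ge s_1/2$, which contradicts $|W_N(\infty)|^2\le C\alpha$ for large $N$. We conclude that
$$\mathrm{Err}\ge\min\{s_1/(2\gamma),\ \kappa e^{-\varepsilon N}/2\}.$$
Since $\kappa=\lambda^N/(p\gamma^2)$ and $\varepsilon$ is arbitrary, the claim follows. ∎

### B.7 Proofs of Propositions 1 and 2

*Proposition 1.* Equations (12) and (13), with $D=B(K+\kappa)$, give $\|W(\infty)-W^*-\kappa B\|=o(1)$. By (20) and (13), the first $r$ rows of $W(\infty)-W^*$ have total squared norm $\mathrm{Err}^2/\chi+o(1)$. Hence
$$|P_\perp W(\infty)|^2=(1-1/\chi)\,\mathrm{Err}^2+o(1).$$
The squared distance from $W(\infty)$ to the matrices of rank at most $r$ lies between $|P_\perp W(\infty)|^2-r\|P_\perp W(\infty)\|^2$ and $|P_\perp W(\infty)|^2$. Lemmas 1 and 3 give $\|P_\perp W(\infty)\|=o(1)$. Substituting $\chi$ from (4) proves the claim. ∎

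*Proposition 2, item 1.* With frozen hidden factors, (5) holds with $F=0$. Since $H\succeq\mu^2$, the flow converges, and (13) holds with $D=-W^*$. The law of $K$ is rotationally invariant and $W^*$ has fixed rank, so
$$\mathrm{Err}^2=\chi|W^*|^2\int\frac{\kappa^2\,d\nu}{(k+\kappa)^2}+o(1)=\big(\chi(1-p)-p\big)|W^*|^2+o(1).$$
By (4), the coefficient is $1+(N-2)p$.

*Item 2.* Here $K$ is the identity and $\kappa=(1-p)/p$. The hypotheses of Lemma 6 hold with $\gamma=1$, so (21) gives $|Z|\ge cN^{-2}$. Theorem 2 completes the proof. ∎
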